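# Exact Growth Conditions for Sufficient Descent Conjugate Gradient Methods for Convex Constrained Monotone Equations

Claude

*Autonomous unpublished manuscript*

The two conjugate gradient projection frameworks of Liu, Huang, and Jiao are known to converge on solvable monotone equations when a normalized conjugate gradient parameter is bounded. Here this parameter may be $O(\gamma_k)$ with $\gamma_k$ nondecreasing, and the sequences that guarantee convergence are determined exactly. For mappings that are monotone and locally Lipschitz on $R^n$, the condition is $\sum\gamma_k^{-2}=\infty$ in the Hager–Zhang type framework (with weights $\theta_k\ge\theta>1/2$) and $\sum\gamma_k^{-4}=\infty$ in the Gram–Schmidt framework. For merely continuous mappings and nonnegative parameters, the first condition is unchanged, while the second framework tolerates no growth. It is also proven that the CG_DESCENT formula converges for locally Lipschitz mappings with no safeguard other than a restart at a zero denominator.

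## 1. Introduction

We study the problem

$$F(x)=0,\quad x\in\Omega, \tag{1}$$

where $\Omega\subset R^n$ is closed and convex, and the continuous mapping $F:R^n\to R^n$ is monotone:

$$(F(x)-F(y))^T(x-y)\ge0,\quad\forall x,y\in R^n. \tag{2}$$

The solution set is denoted by $X^*$. The mapping is *paramonotone* if, in addition, equality in (2) implies $F(x)=F(y)$. Strictly monotone mappings and gradients of convex functions have this property [1].

Many derivative-free methods for (1) rest on the hyperplane projection of Solodov and Svaiter [2]. Cheng [3] and Li and Li [4] combined it with conjugate gradient directions. Xiao and Zhu [5] adapted the CG_DESCENT formula of Hager and Zhang [6], modifying it to keep its denominator positive. Liu, Huang, and Jiao [7] then treated two whole families of directions, recalled below as Algorithms 1(a) and 1(b). Write $F_k=F(x_k)$, let $d_k$ be the search direction and $\beta_k$ the conjugate gradient parameter, and put

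$$\tau_k=\frac{\beta_k\|d_{k-1}\|}{\|F_k\|}. \tag{3}$$

Their main result [7, Theorem 9] is that $\liminf\|F_k\|=0$ if $F$ is Lipschitz continuous, $X^*\neq\emptyset$, and $\{\tau_k\}$ is bounded.

General convergence frameworks were later given by Gonçalves and Menezes [8], Ou and Li [9], and Ibrahim et al. [10]. Convergence without Lipschitz continuity is also known for suitable directions; see, for example, [11]. More recently, Kimiaei et al. [12] admitted unbounded candidate directions and obtained complexity bounds, but they correct and rescale each candidate to enforce a uniform angle condition. To our knowledge, all these analyses keep the angle between $d_k$ and $-F_k$ away from a right angle while the residual stays away from zero.

In this paper we let that angle degenerate and find how fast $\tau_k$ may grow. Let $\tau_k=O(\gamma_k)$, where $\gamma_k\ge1$ is nondecreasing. Each entry of Table 1 is necessary and sufficient for all such runs to converge on all solvable problems of its row (Theorems 9 and 15).

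Table 1: Exact conditions for convergence. In Algorithm 1(a), $\theta_k\ge\theta>1/2$.

| Setting | Algorithm 1(a) | Algorithm 1(b) |
|---|---|---|
| Monotone, locally Lipschitz | $\sum\gamma_k^{-2}=\infty$ | $\sum\gamma_k^{-4}=\infty$ |
| Paramonotone, locally Lipschitz | $\sum\gamma_k^{-1}=\infty$ | $\sum\gamma_k^{-2}=\infty$ |
| Monotone, continuous, $\beta_k\ge0$ | $\sum\gamma_k^{-2}=\infty$ | $\sup\gamma_k<\infty$ |
| Paramonotone, continuous, $\beta_k\ge0$ | $\sum\gamma_k^{-1}=\infty$ | $\sup\gamma_k<\infty$ |

Thus the two frameworks, which share one proof in [7], behave differently. In the first row, $\gamma_k=k^p$ is allowed exactly for $p\le1/2$ in Algorithm 1(a) and for $p\le1/4$ in Algorithm 1(b). Sufficiency in the last column follows from an angle argument in the spirit of Zoutendijk [13]. The middle column needs a different estimate, which bounds $\sum1/|\tau_k|$ by the total length of the projection steps. A related estimate shows that the original CG_DESCENT formula converges for locally Lipschitz $F$ without the modifications made in [5, 7].

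Section 2 recalls the algorithms, and Section 3 proves the convergence theorems. Section 4 treats two classical formulas and constructs the problems that prove necessity. Section 5 concludes the paper.

## 2. Motivation and Algorithms

Let $d_0=-F_0$ and $y_{k-1}=F_k-F_{k-1}$. The first family of directions, which goes back to [6, 14], is

$$d_k=-F_k+\beta_kd_{k-1}, \tag{4}$$

$$\beta_k=\frac{F_k^Tb_k}{a_k}-\frac{\theta_k\|b_k\|^2}{a_k^2}F_k^Td_{k-1}. \tag{5}$$

Here $a_k\neq0$ and $b_k\in R^n$ are arbitrary, and $\theta_k\ge\theta$ for a constant $\theta>1/2$. The choice $b_k=0$ is a restart, so replacing $\beta_k$ by $\max\{\beta_k,0\}$ stays within this family. The second family [15] is

$$d_k=-F_k+\beta_k\left(d_{k-1}-\frac{F_k^Td_{k-1}}{\|F_k\|^2}F_k\right), \tag{6}$$

with arbitrary $\beta_k\in R$.

A large $\beta_k$ acts differently in the two families. In (6) it can make $d_k$ almost orthogonal to $F_k$ in a single step. In (4) it only keeps $d_k$ close in direction to $d_{k-1}$. The angle can then deteriorate only if $F_k$ turns, and this requires the iterates to move. Section 3 makes this observation quantitative.

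**Algorithm 1** (see [7]).

*Step 0.* Fix $x_0\in\Omega$, $\rho>0$, and $\sigma,t\in(0,1)$. Put $k=0$.

*Step 1.* Stop if $F_k=0$. Otherwise compute $d_k$.

*Step 2.* Take the largest $\alpha_k\in\{\rho,\rho t,\rho t^2,\ldots\}$ for which $z_k=x_k+\alpha_kd_k$ satisfies $F(z_k)\neq0$ and

$$-F(z_k)^Td_k\ge\sigma\alpha_k\|F(z_k)\|\|d_k\|^2. \tag{7}$$

*Step 3.* With $P_\Omega$ the Euclidean projection onto $\Omega$, put

$$x_{k+1}=P_\Omega\left(x_k-\frac{F(z_k)^T(x_k-z_k)}{\|F(z_k)\|^2}F(z_k)\right). \tag{8}$$

Increase $k$ by one and return to Step 1.

Algorithm 1(a) uses (4) and (5), and Algorithm 1(b) uses (6). We have set the stopping tolerance to zero and added the requirement $F(z_k)\neq0$, without which (8) is undefined. A run *converges* if it stops or if $\{x_k\}$ tends to a point of $X^*$. Otherwise it *fails*.

## 3. Convergence Analysis

The first two assumptions below are in force throughout. The third is used only where it is named.

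**Assumption 2.** $F$ is continuous and monotone on $R^n$.

**Assumption 3.** $X^*\neq\emptyset$.

**Assumption 4.** For a given nondecreasing sequence $\gamma_k\ge1$, the run satisfies $\sup_{k\ge1}|\tau_k|/\gamma_k<\infty$.

The hypothesis on $\beta_k$ in [7] is the case $\gamma_k\equiv1$. That paper states its hypotheses on $F$ over $\Omega$, but its proofs apply them at trial points that may lie outside $\Omega$. We therefore state them on $R^n$.

We use the notation

$$\begin{gathered}u_k=\frac{d_k}{\|d_k\|},\quad v_k=\frac{F_k}{\|F_k\|},\quad c_k=-v_k^Tu_k,\\ s_k=\|z_k-x_k\|,\quad\delta_k=\frac{F(z_k)^T(x_k-z_k)}{\|F(z_k)\|},\quad z_k'=x_k+\frac{s_k}{t}u_k.\end{gathered} \tag{9}$$

The first lemma collects standard facts; compare [2, 6, 7].

**Lemma 5.** *Algorithm 1 is well defined, and $F_k^Td_k\le-\|F_k\|^2/2$. In Algorithm 1(a),*

$$\beta_kF_k^Td_{k-1}\le\frac{\|F_k\|^2}{4\theta}. \tag{10}$$

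*In both versions, for every $x^*\in X^*$,*

$$\sigma s_k^2\le\delta_k\le s_k\le\frac1\sigma,\qquad\|x_{k+1}-x_k\|\le\delta_k, \tag{11}$$

$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-\delta_k^2-2\delta_k\frac{F(z_k)^T(z_k-x^*)}{\|F(z_k)\|}. \tag{12}$$

*If $\alpha_k<\rho$, then*

$$c_k\|F_k\|\le\|F(z_k')-F_k\|+\frac{\sigma s_k}{t}\|F(z_k')\|. \tag{13}$$

*Proof.* With $q=\|b_k\||F_k^Td_{k-1}|/|a_k|$, formula (5) gives $\beta_kF_k^Td_{k-1}\le\|F_k\|q-\theta_kq^2$. Maximizing over $q$ proves (10). Formula (6) gives $F_k^Td_k=-\|F_k\|^2$. So the descent inequality holds in both versions, and by continuity Step 2 accepts every sufficiently small step.

Condition (7) says that $\delta_k\ge\sigma s_k^2$, and the Cauchy–Schwarz inequality gives $\delta_k\le s_k$. Hence $s_k\le1/\sigma$. The point projected in (8) is $x_k-\delta_kF(z_k)/\|F(z_k)\|$. Its distance from $x_k$ is $\delta_k$, and its squared distance from $x^*$ is the right side of (12). Since $P_\Omega$ is nonexpansive, (11) and (12) follow.

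If $\alpha_k<\rho$, then $z_k'$ was rejected. Thus $-F(z_k')^Tu_k\le\sigma t^{-1}s_k\|F(z_k')\|$, also when $F(z_k')=0$. Adding $(F(z_k')-F_k)^Tu_k$ to both sides gives (13). □

**Lemma 6.** *Suppose that a run fails. Then the following hold.*

*(i) $\{x_k\}$ is bounded, $m:=\inf\|F_k\|>0$, $\sum\delta_k^2<\infty$, and $c_k\to0$.*

*(ii) If $F$ is locally Lipschitz, then $c_k^2=O(\delta_k)$ and $\|y_k\|=O(\delta_k)$.*

*(iii) If $F$ is paramonotone, then $\sum\delta_k<\infty$.*

*Proof.* By (2), $F(z_k)^T(z_k-x^*)\ge0$. So (12) shows that $\|x_k-x^*\|$ is nonincreasing for every $x^*\in X^*$ and that $\sum\delta_k^2<\infty$. If $m=0$, some cluster point of $\{x_k\}$ lies in $X^*$, and then the whole sequence converges to it. Hence $m>0$.

By (11), $s_k\to0$. Since $\|d_k\|\ge m/2$, we have $\alpha_k\to0$, so (13) holds for large $k$. All the points $x_k,z_k,z_k'$ lie in one closed ball, on which $F$ is bounded and uniformly continuous. Therefore $c_k\to0$. If $F$ is Lipschitz on this ball, (13) gives $c_k=O(s_k)$, and (ii) follows from (11).

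For (iii), suppose that $F(z_k)^T(z_k-x^*)\to0$ along a subsequence. Since $s_k\to0$, some cluster point $\bar x$ of $\{x_k\}$ satisfies $F(\bar x)^T(\bar x-x^*)=0$. Paramonotonicity gives $F(\bar x)=0$, contrary to $m>0$. So the last fraction in (12) is eventually bounded below by a positive number, and summing (12) proves (iii). □

The next two lemmas are specific to Algorithm 1(a). Put

$$c_k'=-v_k^Tu_{k-1},\qquad\lambda=\frac12\left(1-\frac1{2\theta}\right)>0.$$

**Lemma 7.** *In Algorithm 1(a), if $k\ge1$ and $c_k\le1/2$, then $\tau_k\neq0$ and*

$$c_k\ge|c_k'|+\frac{\lambda}{|\tau_k|}. \tag{14}$$

*Proof.* The vector $d_k/\|F_k\|=-v_k+\tau_ku_{k-1}$ has component $1+\tau_kc_k'$ along $-v_k$. Its orthogonal component has length $|\tau_k|\sqrt{1-(c_k')^2}$, which is nonzero because $0<c_k<1$.

By (10), $\tau_kc_k'\ge-1/(4\theta)$, and hence $1+\tau_kc_k'\ge|\tau_kc_k'|+2\lambda$. With $T(c)=c/\sqrt{1-c^2}$, we obtain

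$$T(c_k)=\frac{1+\tau_kc_k'}{|\tau_k|\sqrt{1-(c_k')^2}}\ge T(|c_k'|)+\frac{2\lambda}{|\tau_k|}.$$

The function $T$ is increasing, and $T'\le2$ on $[0,1/2]$. This gives (14). □

In the second half of the next proof we track the unit directions $u_k$ when $\beta_k\ge0$. This idea is due to Gilbert and Nocedal [16] in the setting of minimization.

**Lemma 8.** *Suppose that a run of Algorithm 1(a) fails. Assume that $F$ is locally Lipschitz or that all $\beta_k\ge0$. Then there are $K$ and $C$ such that, for all $N>K$,*

$$\sum_{k=K+1}^N\frac1{|\tau_k|}\le C(1+S_N),\qquad S_N:=\sum_{j=0}^{N-1}\delta_j. \tag{15}$$

*Proof.* By Lemma 6, inequality (14) holds for all $k$ larger than some $K$. We also have $\|v_i-v_j\|\le2\|F_i-F_j\|/m$ for all $i,j$.

Let $F$ be locally Lipschitz. Since $c_k'\ge c_{k-1}-\|v_k-v_{k-1}\|$, inequality (14) gives

$$\frac\lambda{|\tau_k|}\le c_k-c_{k-1}+\frac{2\|y_{k-1}\|}{m}.$$

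Summing and using Lemma 6(ii), we obtain (15).

Now let all $\beta_k\ge0$, and put $\epsilon_k=1/\tau_k>0$ for $k>K$. By (4),

$$\mu_ku_k=u_{k-1}-\epsilon_kv_k,\qquad\mu_k=\sqrt{1+2\epsilon_kc_k'+\epsilon_k^2}.$$

By (14), both $\epsilon_k$ and $c_k'$ tend to zero. After enlarging $K$, we have $|\mu_k-1|\le|\mu_k^2-1|\le\epsilon_k/4$. Thus every unit vector $v$ with $v^Tv_k\ge1/2$ satisfies

$$v^Tu_{k-1}-v^Tu_k=\epsilon_kv^Tv_k+(\mu_k-1)v^Tu_k\ge\frac{\epsilon_k}4. \tag{16}$$

By uniform continuity, there is $\ell>0$ such that $\|x_i-x_j\|\le\ell$ implies $v_i^Tv_j\ge1/2$. Group the indices $K<k\le N$ by the value of $\lfloor S_k/\ell\rfloor$. There are at most $1+S_N/\ell$ groups, each made of consecutive indices. By (11), the iterates of one group are within $\ell$ of each other.

Within each group, apply (16) with $v=v_i$, where $i$ is the first index of the group. The left sides telescope to at most $2$, so the group contributes at most $8$ to $\sum\epsilon_k$. This proves (15). □

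**Theorem 9.** *Let Assumptions 2–4 hold, and consider any row of Table 1. If $\{\gamma_k\}$ satisfies the condition listed there for the version of Algorithm 1 in use, then the run stops at a solution or $\{x_k\}$ converges to a solution of (1).*

*Proof.* Suppose that the run fails.

For Algorithm 1(a), Lemma 8 applies in every row. With Assumption 4, it gives a constant $C'$ such that

$$\frac{N-K}{\gamma_N}\le\sum_{k=K+1}^N\frac1{\gamma_k}\le C'(1+S_N).$$

Hardy's inequality [17, Theorem 326] states that $\sum_{N\ge1}(S_N/N)^2\le4\sum_{k\ge0}\delta_k^2$. The right side is finite by Lemma 6(i), so $\sum\gamma_N^{-2}<\infty$. If $F$ is paramonotone, then $\{S_N\}$ is bounded by Lemma 6(iii), so $\sum\gamma_k^{-1}<\infty$.

For Algorithm 1(b), the two terms of (6) are orthogonal. Hence

$$c_k=\frac{\|F_k\|}{\|d_k\|}\ge\frac1{\sqrt{1+\tau_k^2}},$$

and so $1/\gamma_k=O(c_k)$. Lemma 6(i) gives $\gamma_k\to\infty$. If $F$ is locally Lipschitz, then $\gamma_k^{-2}=O(\delta_k)$, so $\sum\gamma_k^{-4}<\infty$. If $F$ is also paramonotone, then $\sum\gamma_k^{-2}<\infty$.

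In every case the condition in Table 1 is contradicted. □

For some formulas no bound on $\tau_k$ is available in advance. The next theorem needs none.

**Theorem 10.** *Let Assumptions 2 and 3 hold. A run of Algorithm 1(a) converges whenever*

$$\sum_k\theta_k\omega_k^2<\infty,\qquad\omega_k:=\frac{\|b_k\|\max\{0,d_{k-1}^Ty_{k-1}\}}{|a_k|}. \tag{17}$$

*Proof.* Suppose that the run fails. By Lemma 6, the positive numbers $w_k=c_k\|F_k\|=-F_k^Tu_k$ tend to zero. Since $\omega_k\to0$, for all large $k$ we have both (14) and $\omega_k\le\lambda m/2$. Fix such a $k$ and write

$$f=\|F_k\|,\quad w'=|c_k'|f,\quad D=w_k-w',\quad\eta=\max\{0,y_{k-1}^Tu_{k-1}\}.$$

Inequality (14) gives $D\ge\lambda f/|\tau_k|>0$. Moreover,

$$w_{k-1}=-F_k^Tu_{k-1}+y_{k-1}^Tu_{k-1}\le w'+\eta=w_k+\eta-D.$$

We claim that

$$w_{k-1}\le\left(1+\frac{\theta_k\omega_k^2}{2\lambda m^2}\right)w_k. \tag{18}$$

This is clear if $\eta\le D$, so let $\eta>D$. Put $B=\|b_k\|\|d_{k-1}\|/|a_k|$. Then $B\eta=\omega_k$, and (5) gives $|\tau_k|\le B+\theta_kB^2w'/f$. Therefore

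$$\lambda f\eta^2\le D|\tau_k|\eta^2\le D\omega_k\eta+\frac{D\theta_k\omega_k^2w'}f\le\frac{\lambda f\eta^2}2+\frac{D\theta_k\omega_k^2w'}f.$$

Thus $\eta^2\le4DX$, where $X=\theta_k\omega_k^2w'/(2\lambda f^2)$, and so $\eta\le D+X$. Since $w'\le w_k$ and $f\ge m$, inequality (18) follows.

By (17), the product of the factors in (18) is finite. Hence $\{w_k\}$ is bounded away from zero, a contradiction. □

Theorem 10 and the first and third rows of Theorem 9 use (2) only through the inequality $F(x)^T(x-x^*)\ge0$ for $x\in R^n$ and $x^*\in X^*$. They therefore hold for pseudomonotone mappings as well.

## 4. Specific Methods and Worst-Case Problems

We first apply the theory to two classical formulas.

*Method 1.* This is Algorithm 1(a) with a fixed $\theta>1/2$ and

$$\beta_k=\frac{F_k^Ty_{k-1}}{d_{k-1}^Ty_{k-1}}-\frac{\theta\|y_{k-1}\|^2}{(d_{k-1}^Ty_{k-1})^2}F_k^Td_{k-1},$$

where $\beta_k=0$ if the denominator is exactly zero.

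The value $\theta=2$ gives the CG_DESCENT formula [6], and $\theta=1$ gives that of Dai and Kou [18]. In a projection method, $x_k-x_{k-1}$ need not be parallel to $d_{k-1}$, so monotonicity gives no lower bound for the denominator.

*Method 2.* This is Algorithm 1(b) with the Fletcher–Reeves parameter $\beta_k=\|F_k\|^2/\|F_{k-1}\|^2$. For minimization, this direction and the bound (19) below appear in Zhang, Zhou, and Li [19].

**Corollary 11.** *Let Assumptions 2 and 3 hold.*

*(i) Method 1 converges if $F$ is locally Lipschitz. It also converges if $F$ is paramonotone and Hölder continuous with exponent $1/2$ on bounded sets.*

*(ii) Method 2 converges if $F$ is paramonotone and locally Lipschitz.*

*Proof.* Suppose that a run fails. Under either hypothesis of (i), Lemma 6 and (11) give $\sum\|y_k\|^2<\infty$. Since $\omega_k\le\|y_{k-1}\|$ in Method 1, this contradicts Theorem 10.

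In (ii), formula (6) gives $\|d_k\|^2\le\|F_k\|^2+\beta_k^2\|d_{k-1}\|^2$. By induction,

$$\frac{\|d_k\|^2}{\|F_k\|^4}\le\sum_{j=0}^k\frac1{\|F_j\|^2}\le\frac{k+1}{m^2}. \tag{19}$$

Hence $|\tau_k|\le\|F_k\|\sqrt k/m$. This contradicts Theorem 9 with $\gamma_k=\sqrt k$. □

We now turn to necessity. Both problems below have $\Omega=R^2$.

*Problem 12.* Identify $R^2$ with the complex plane and let $F(x)=e^{i\chi}x$, where $\chi\in\{\pi/4,\pi/2\}$. This linear mapping is monotone, and it is strongly monotone for $\chi=\pi/4$. Its only zero is the origin.

*Problem 13.* Let $\gamma_k\ge1$ be nondecreasing and unbounded, and put $Q=2/\sigma$. Let $\bar h$ vanish on $(-\infty,0]$, equal $1/\gamma_k$ at $2^{-k}Q$ for $k\ge1$, be affine between consecutive such points, and be constant on $[Q/2,\infty)$. Define

$$h(q)=\frac12\left(\bar h(q)+\sqrt{\max\{q,0\}/Q}\right),\qquad F(p,q)=(\min\{p,1\},\,h(q)).$$

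Each component of $F$ is a continuous nondecreasing function of its own variable. So $F$ is continuous and paramonotone, and $F(0,0)=0$.

**Lemma 14.** *In Problem 12, put $r_k=\|x_k\|$, $R=r_0$, $\psi_k=\arcsin c_k$, and $\kappa=t^2/(45\sigma R)$. There are $R_0$ and $C_0$, depending only on $\rho,\sigma,t$, with the following property. If $R\ge R_0$ and $r_k\ge e^{-8}R$, then $x_{k+1}\neq0$, and $\phi_k=-\arg(x_{k+1}/x_k)$ satisfies*

$$\kappa\psi_k^2\le\phi_k\le\frac{C_0\psi_k^2}R\le\frac{\psi_k}8,\qquad r_{k+1}\ge r_ke^{-4\phi_k}. \tag{20}$$

*If $\chi=\pi/2$, then also*

$$r_{k+1}=r_k\cos\phi_k,\qquad r_{k+1}^2\ge r_k^2-\frac{16\psi_k^4}{\sigma^2}. \tag{21}$$

*Proof.* By (12), $\{r_k\}$ is nonincreasing. Recall that $s_k\le1/\sigma$ and $\|d_k\|\ge r_k/2$. For large $R_0$ we therefore have $\alpha_k<\rho$, $\|z_k\|\ge r_k/2$, $\|z_k'\|\le2r_k$, and $r_k>1/\sigma$.

Inequality (13) now gives $c_k\le3\sigma s_k/t$. Monotonicity gives $-F(z_k)^Tu_k\le c_kr_k$, and hence $\sigma s_k\le\delta_k/s_k\le2c_k$. Together with (11), these bounds yield

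$$\frac{t^2c_k^2}{9\sigma}\le\delta_k\le\frac{4c_k^2}\sigma. \tag{22}$$

Let $\zeta=\arg(z_k/x_k)$. For large $R_0$ we have $|\zeta|\le\pi/12$, so $\sin(\chi+\zeta)\ge1/2$. By (8),

$$\frac{x_{k+1}}{x_k}=1-\frac{\delta_k}{r_k}e^{i(\chi+\zeta)}.$$

This number has modulus at most one and lies at distance $\delta_k/r_k<1$ from $1$. Thus $0<\phi_k<\pi/2$ and

$$\frac{\delta_k}{2r_k}\le\sin\phi_k\le\frac{\delta_k}{r_k}.$$

Using (22) and $2a/\pi\le\sin a\le a$ on $[0,\pi/2]$, we obtain the bounds on $\phi_k$ in (20), after enlarging $R_0$. In particular $\phi_k\le1/4$, so

$$r_{k+1}\ge r_k-\delta_k\ge r_k(1-2\phi_k)\ge r_ke^{-4\phi_k}.$$

If $\chi=\pi/2$, then $F(z_k)^Tz_k=0$, so (8) projects $x_k$ onto a line through the origin. Hence $r_{k+1}=r_k\cos\phi_k$ and $r_{k+1}^2=r_k^2-\delta_k^2$. Now (22) gives (21). □

Call an index $N$ *admissible* if $r_N\ge e^{-8}R$. All earlier indices are then admissible too. Suppose that every admissible $N$ satisfies

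$$\sum_{k=0}^N\phi_k\le2, \tag{23}$$

or that $\chi=\pi/2$ and every admissible $N$ satisfies

$$\sum_{k=0}^N\psi_k^4\le C_1R \tag{24}$$

with $C_1$ independent of $R$ and $N$. For large $R$, inequality (20) or (21) then shows that $N+1$ is admissible whenever $N$ is. By induction, $\inf\|F_k\|\ge e^{-8}R$.

We also need the evolution of $\psi_k$ when all $\beta_k>0$. Suppose that $k$ is admissible and that $u_k$ is obtained from $-v_k$ by a counterclockwise turn through $\pi/2-\psi_k$. This holds for $k=0$, where $\psi_0=\pi/2$. Since $v_{k+1}$ is $v_k$ turned clockwise through $\phi_k$, the angle from $-v_{k+1}$ to $u_k$ is $\pi/2-\psi_k'$, where

$$\psi_k'=\psi_k-\phi_k\in(0,\pi/2).$$

In (4), the new direction lies between $-v_{k+1}$ and $u_k$, and its angle with $u_k$ has tangent $\cos\psi_k'/(\tau_{k+1}+\sin\psi_k')$. In (6), the vector $d_{k+1}/\|F_{k+1}\|$ has component $1$ along $-v_{k+1}$ and counterclockwise component $\tau_{k+1}\cos\psi_k'$. So the orientation persists in both cases, and

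$$\psi_k'\le\psi_{k+1}\le\psi_k'+\frac1{\tau_{k+1}}\quad\text{in Algorithm 1(a)}, \tag{25}$$

$$\cot\psi_{k+1}=\tau_{k+1}\cos\psi_k'\quad\text{in Algorithm 1(b)}. \tag{26}$$

**Theorem 15.** *Fix any parameters $\rho,\sigma,t,\theta_k$ allowed in Section 2. Let $\gamma_k\ge1$ be nondecreasing and violate an entry of Table 1. Then there are a problem of that row with $\Omega=R^2$ and a run of the corresponding algorithm such that Assumptions 2–4 hold, all $\beta_k>0$, and $\inf\|F_k\|>0$.*

*Proof. Algorithm 1(a).* Use Problem 12 and take $\tau_k=\Lambda\gamma_k$, where the constant $\Lambda$ is chosen after $R$. This choice has the form (5). Indeed, $\psi_{k-1}'>0$ means that $F_k^Td_{k-1}<0$. So for any $a_k>0$, formula (5) takes every positive value as $b_k$ ranges over the positive multiples of $F_k$. Write $\epsilon_k=1/\tau_k$.

If $\sum\gamma_k^{-1}<\infty$, take $\chi=\pi/4$ and choose $\Lambda$ so that $\sum\epsilon_k\le2/5$. By (25), $\phi_k\le\psi_k-\psi_{k+1}+\epsilon_{k+1}$. The sum of the $\phi_k$ is thus at most $\pi/2+2/5$, which proves (23).

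If $\sum\gamma_k^{-2}<\infty$, take $\chi=\pi/2$ and choose $\Lambda$ so that $\sum\epsilon_k^2\le\kappa$. By (25) and (20),

$$\psi_{k+1}^3-3\psi_{k+1}^2\epsilon_{k+1}\le(\psi_k')^3\le\psi_k^2\psi_k'\le\psi_k^3-\kappa\psi_k^4.$$

Sum over $k<N$, and use $\kappa\psi_N^4\le\psi_N^3$ and $\psi_0^3<4$. This gives

$$\kappa\sum_{k=0}^N\psi_k^4\le4+3\sum_{k=1}^N\psi_k^2\epsilon_k\le4+\frac\kappa2\sum_{k=0}^N\psi_k^4+\frac9{2\kappa}\sum_{k\ge1}\epsilon_k^2.$$

Hence $\sum_{k\le N}\psi_k^4\le17/\kappa$, which is (24). Both mappings are linear and all $\beta_k>0$, so these two cases cover all four rows.

*Algorithm 1(b), first two rows.* In Problem 12, use (26) to choose $\tau_k>0$ so that $\cot\psi_k=\gamma_k$ for $k\ge1$. Then $\psi_k\le\min\{\pi/4,1/\gamma_k\}$. It follows that $\tau_k\le\sqrt2\gamma_k$ for $k\ge2$, so Assumption 4 holds. If $\sum\gamma_k^{-4}<\infty$, take $\chi=\pi/2$; then (24) holds. If $\sum\gamma_k^{-2}<\infty$, take $\chi=\pi/4$; then (20) gives (23) for large $R$.

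*Algorithm 1(b), last two rows.* Here $\gamma_k\to\infty$, and we use Problem 13. Write $x_k=(p_k,q_k)$ and $h_k=h(q_k)$. Start from $x_0=(1+26/\sigma,Q)$ and take

$$d_k=(1,\,-h_k-2/h_k),\quad k\ge1.$$

We show by induction that

$$p_k\ge1+1/\sigma,\qquad2^{-k}Q\le q_k\le Q. \tag{27}$$

Under (27), we have $0<h_k\le1$ and $F_k=(1,h_k)$, so $F_k^Td_k=-\|F_k\|^2$ and (11) applies. Hence $F(z_k)=(1,\hat h_k)$, where $\hat h_k=h(\hat q_k)\le1$ and $\hat q_k<q_k$ is the second coordinate of $z_k$. Thus $x_{k+1}=x_k-\xi_k(1,\hat h_k)$ with $\xi_k>0$.

For $k=0$, (11) gives $\xi_0\le1/\sigma$ and $\hat q_0\ge Q/2$, and hence $Q/2\le q_1<Q$. For $k\ge1$, condition (7) implies $\hat h_k(h_k+2/h_k)>1$. So $\hat h_k>h_k/3$, and in particular $\hat q_k>0$. Consequently,

$$0<q_k-q_{k+1}=\hat h_k\,\frac{\hat h_k(q_k-\hat q_k)-\alpha_k}{1+\hat h_k^2}\le\frac{q_k}2.$$

Since $h_k\ge\frac12\sqrt{q_k/Q}$, we also have

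$$\xi_k\le\frac{3(q_k-q_{k+1})}{h_k}\le12\sqrt Q\left(\sqrt{q_k}-\sqrt{q_{k+1}}\right).$$

Therefore $p_0-p_{k+1}\le1/\sigma+12Q=25/\sigma$. This proves (27), and so $\|F_k\|\ge1$ for all $k$.

It remains to check that these directions have the form (6) and satisfy Assumption 4. With $F_k^\perp=(h_k,-1)$, we have $d_k=-F_k+(2/h_k)F_k^\perp$. This is (6) with

$$\beta_k=\frac{2\|F_k\|^2}{h_k\,d_{k-1}^TF_k^\perp}.$$

Here $d_0^TF_1^\perp=h_0-h_1>0$, because $h$ is strictly increasing on $(0,\infty)$. For $k\ge2$,

$$d_{k-1}^TF_k^\perp=h_k+h_{k-1}+\frac2{h_{k-1}}\ge\frac{\|d_{k-1}\|}{\sqrt2}.$$

So all $\beta_k>0$, and (27) gives $\tau_k\le4/h_k\le8\gamma_k$ for $k\ge2$. □

Failure does not require a specially designed parameter. Powell [20] observed that the Fletcher–Reeves method can be very slow on a planar minimization problem. In the projection setting it need not converge at all, so paramonotonicity cannot be dropped from Corollary 11(ii).

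**Theorem 16.** *For any $\rho,\sigma,t$ allowed in Step 0, Method 2 applied to Problem 12 with $\chi=\pi/2$ satisfies $\inf\|F_k\|>0$ whenever $\|x_0\|$ is sufficiently large.*

*Proof.* Let $k$ be admissible. Since $\|d_k\|=r_k/\sin\psi_k$, relation (21) gives $\tau_{k+1}=\cos\phi_k/\sin\psi_k$. Then (26) becomes

$$\frac{\cot\psi_{k+1}}{r_{k+1}^2}=\frac{\cot\psi_k+\tan\phi_k}{r_k^2}\ge\frac{\cot\psi_k}{r_k^2}+\frac{\phi_k}{R^2}.$$

With $\Phi_k=\sum_{j<k}\phi_j$, it follows that $\cot\psi_k\ge e^{-16}\Phi_k$. Since $\psi_k\cot\psi_k\le1$ and $\phi_k\le1/4$, we get $\psi_k(1+\Phi_{k+1})\le A:=e^{16}+2$. By (20), every admissible $N$ satisfies

$$\kappa\sum_{k=0}^N\psi_k^4\le\sum_{k=0}^N\psi_k^2\phi_k\le A^2\sum_{k=0}^N\frac{\Phi_{k+1}-\Phi_k}{(1+\Phi_{k+1})^2}\le A^2.$$

This is (24). □

## 5. Conclusions

We replaced the boundedness hypothesis of [7] by growth conditions that are necessary and sufficient among nondecreasing bounds, in each of the four settings of Table 1. These conditions separate the two frameworks, although both produce sufficient descent directions. For locally Lipschitz monotone mappings, the CG_DESCENT formula in the first framework needs only a restart at a zero denominator, while the Fletcher–Reeves formula in the second can fail on a linear problem.

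The results concern convergence in exact arithmetic and give no rates. We have not determined the exact growth condition for Algorithm 1(a) when $F$ is merely continuous and $\beta_k$ may be negative.
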